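# Latent Correlations of the Generalized Nonparanormal Are Determined up to Attenuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized nonparanormal distribution is obtained by applying an arbitrary function to each coordinate of a latent Gaussian vector. We ask which latent correlation matrices can be ruled out by data when these functions are completely unrestricted. We answer this for data generated by injective or nonconstant polynomial transformations, among others, and for all true correlation matrices outside an explicit algebraic set in dimension five or more. A rival matrix survives every test if and only if the true matrix arises from it by adding independent measurement errors. Every other rival can be rejected with exponentially small error probabilities. No assumption is made on the strength of dependence. For trees that contain a five-node path and for the circle graph example of Shah, Lladser and Morrison, we list all latent graphs that survive; the true graph is the unique smallest one.

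## 1 Introduction

A model built from arbitrary functions can explain a great deal, so it is worth knowing what it cannot explain. In the nonparanormal model (Liu et al., 2009), each observed variable is a strictly increasing function of one coordinate of a Gaussian vector. The functions are unknown, but they leave ranks unchanged, and rank correlations recover the latent correlation matrix and its graph (Liu et al., 2012; Xue and Zou, 2012).

Shah, Lladser and Morrison (2025) drop monotonicity and call the result the *generalized nonparanormal* (GNPN). Building on Morrison et al. (2022), they consider a latent precision matrix $I+B$ with $\|B\|<1/2$, and functions whose derivatives satisfy $|f^{(a)}(0)|\le cK^a$. They show that, to first order in $B$, the transformation multiplies each off-diagonal covariance by a product $\lambda_i\lambda_j$. This supports a thresholding algorithm for the graph. Beyond first order, the covariance depends on the unknown functions in a more complicated way.

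In this paper, we ask how much of the latent structure remains refutable when the functions really are arbitrary. By a *latent matrix* we mean a positive definite $d\times d$ matrix with unit diagonal. Its *graph* has an edge at each nonzero off-diagonal entry of its inverse. Let the data have the distribution $\pi$ of
$$Z=(g_1(Y_1),\dots,g_d(Y_d)),\qquad Y\sim\mathcal N(0,A).$$
For a rival latent matrix $\Sigma$, let $\mathcal P(\Sigma)$ be the set of distributions of $(f_1(X_1),\dots,f_d(X_d))$, where $X\sim\mathcal N(0,\Sigma)$ and the $f_j$ are any Borel functions. We say that $\Sigma$ is *compatible* with $\pi$ if $\pi$ lies in the weak closure of $\mathcal P(\Sigma)$. This includes every exact representation of $\pi$. *Which matrices are compatible?*

One family of candidates comes from measurement error. We say that $A$ is an *attenuation* of $\Sigma$ if
$$A_{jk}=\lambda_j\lambda_k\Sigma_{jk}\quad(j\ne k),\qquad\text{for some }\lambda_1,\dots,\lambda_d\in[-1,1].\tag{1}$$
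Then $Y$ is distributed as $(\lambda_jX_j+(1-\lambda_j^2)^{1/2}\xi_j)_j$, with independent standard normal errors $\xi_j$. A rapidly oscillating function of $X_j$ can imitate such an error. Our main result is that arbitrary functions can do nothing more.

We use two conditions, both on the true model. The *tail condition* asks for Borel functions $h_j$ with
$$\sup_{y\in\mathbb R}\big|\,h_j(g_j(y))-|y|\,\big|<\infty\qquad\text{for every }j.\tag{2}$$
It holds for injective functions and for all nonconstant polynomials. The *ratio condition* is
$$\begin{gathered}A\text{ has no zero entry, and for some }i\ne k\text{ the ratios}\\ A_{jk}/A_{ji},\ j\notin\{i,k\},\text{ take at least three values.}\end{gathered}\tag{3}$$
It holds for almost all weights on any connected graph that contains a path with five nodes. Under (2) and (3), we prove that **$\Sigma$ is compatible with $\pi$ if and only if $A$ is an attenuation of $\Sigma$**. These are also exactly the rivals that no test can reject.

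The closest earlier constraints that we know of for arbitrary functions are inequalities. Lancaster (1957) shows that transforming a Gaussian pair cannot increase its absolute correlation. Guo and Zhang (2022) extend this to the extreme eigenvalues of weighted correlation matrices. In information theory, maximal correlation (Witsenhausen, 1975) and hypercontractivity (Kamath and Anantharam, 2016) limit the distributions that separated parties can simulate. Our result gives equalities instead, and Section 5.2 shows that it does not follow from these inequalities. Copulas built from non-monotone maps are studied by Hofert and Pang (2025) and McNeil et al. (2025). Katiyar et al. (2019) and Zahin et al. (2022) study graph recovery under additive Gaussian errors of unknown variances. They assume this form of corruption, whereas we derive it.

### 1.1 Example

Take the example of Shah et al. (2025): a circle with eight nodes, whose precision matrix has unit diagonal and edge weights $\alpha=1/22$, with every variable cubed. The matrix $A$ is circulant, with first row
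$$\tfrac1{116161}\,(116161,\,-5291,\,241,\,-11,\,1,\,-11,\,241,\,-5291).$$

Consider two rivals. The first is $\Sigma^{(1)}=I+4(A-I)$. Its inverse, scaled to unit diagonal, has first row (to three decimals)
$$(1,\ 0.185,\ 0.026,\ 0.004,\ 0.001,\ 0.004,\ 0.026,\ 0.185),$$
so its graph is complete. The second, $\Sigma^{(2)}$, comes from the same circle with $\alpha=1/10$. Its first row is
$$\tfrac1{4801}\,(4801,\,-485,\,49,\,-5,\,1,\,-5,\,49,\,-485).$$
The second rival has the correct graph and signs, and each of its correlations is stronger than needed. Nevertheless, enough data will refute it, whatever functions it is paired with. No amount of data will refute the first.

Section 2 turns compatibility into a variational identity, and Section 3 derives (1) from that identity. Section 4 proves the converse and the statement about tests. Section 5 finds the compatible graphs in examples. Section 6 examines conditions (2) and (3), and Section 7 lists what remains open.

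## 2 Exponential Moments after Arbitrary Diagonal Transformations

Throughout, $X\sim\mathcal N(0,\Sigma)$ and a prime denotes transposition. We call $V$ a *randomized transformation* of $X$ if, given $X$, the $V_j$ are independent with laws $Q_j(X_j,\cdot)$, for some Markov kernels $Q_j$. Applying a Borel function to each $V_j$ preserves this property. The first lemma is a standard compactness argument, used for example by Milgrom and Weber (1985).

**Lemma 1.** *If $\Sigma$ is compatible with $\pi$, then $\pi$ is the law of a randomized transformation of $X$.*

*Proof.* Let $f^n(X)$ converge in law to $\pi$, and let $\mu=\mathcal N(0,1)$. The laws of $(X_j,f^n_j(X_j))$ are tight. Along a subsequence they converge, for every $j$, to laws $\mu(dx)Q_j(x,dz)$.

Fix bounded continuous $u_1,\dots,u_d$. Then $\int b\,u_j(f^n_j)\,d\mu\to\int b\,Q_ju_j\,d\mu$ for bounded continuous $b$, and hence for all $b\in L^1(\mu)$. Products of such functions span a dense subspace of $L^1(\mu^{\otimes d})$, so
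$$\int b\prod_ju_j(f_j^n)\,d\mu^{\otimes d}\longrightarrow\int b\prod_jQ_ju_j\,d\mu^{\otimes d}\qquad\text{for all }b\in L^1(\mu^{\otimes d}).$$
Taking $b$ to be the density of $X$ with respect to $\mu^{\otimes d}$ gives $\int\prod_ju_j\,d\pi=E\prod_jQ_ju_j(X_j)$. ∎

We study a random vector $V$ through the limit
$$\Phi(s):=\lim_{R\to\infty}R^{-2}\log E\exp(R\,s'V),\qquad s\in\mathbb R^d.$$
Fix $\delta>0$ smaller than every eigenvalue of $\Sigma$, and set $C:=\Sigma-\delta I$. Splitting off this small independent part of $X$ supplies regularity that the kernels themselves may lack.

**Lemma 2.** *Let $V$ be a randomized transformation of $X$ for which $\Phi$ exists and is finite everywhere. There are functions $L_j:\mathbb R^2\to\mathbb R$ such that $L_j(0,y)=0$, the function $F_j(u,y):=L_j(u,y)+y^2/(2\delta)$ is convex, and*
$$\Phi(s)=\max_{w\in\mathbb R^d}J(s,w),\qquad J(s,w):=\sum_jL_j(s_j,w_j)-\tfrac12w'C^{-1}w.\tag{4}$$
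*The maximizers stay bounded when $s$ does.*

*Proof.* Write $X=W+\sqrt\delta\,\xi$, with $W\sim\mathcal N(0,C)$ and $\xi\sim\mathcal N(0,I)$ independent. With $\varphi_\delta$ the $\mathcal N(0,\delta)$ density, define
$$L_j^R(u,y):=R^{-2}\log\iint e^{Ruv}\,Q_j(x,dv)\,\varphi_\delta(x-Ry)\,dx.$$
Clearly $L^R_j(0,y)=0$. Expanding the square in $\varphi_\delta$ shows that $L_j^R+y^2/(2\delta)$ is a multiple of a log-Laplace transform in $(u,y)$, so it is convex.

The inequality $\varphi_\delta(x-z)\le\delta^{-1/2}e^{z^2/(2-2\delta)}\varphi_1(x)$ gives
$$L_j^R(u,y)\le R^{-2}\log Ee^{RuV_j}+\frac{y^2}{2-2\delta}-\frac{\log\delta}{2R^2}.$$
The first term on the right is convex in $u$ and converges pointwise. Also $L^R_j(u,y)\ge-L_j^R(-u,y)$, by convexity in $u$. Thus $L_j^R$ is uniformly bounded on each compact set for large $R$. By compactness of bounded families of convex functions, every $L_j^R$ converges locally uniformly along one sequence $R\to\infty$. Call the limits $L_j$.

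Given $W$, the $V_j$ are independent. Along this sequence, Laplace's method therefore gives, for each $M>0$,
$$R^{-2}\log E\big[e^{Rs'V};\,\|W\|\le RM\big]\longrightarrow\max_{\|w\|\le M}J(s,w).$$
By Cauchy–Schwarz, the same quantity for the event $\|W\|>RM$ has upper limit at most $\frac12\Phi(2s)-cM^2$, where $c>0$ depends only on $C$. Taking $M$ large proves (4).

Finally, $L_j(u,y)\le\frac12L_j(2u,y)$ implies $J(s,w)\le\frac12\Phi(2s)-\frac14w'C^{-1}w$. Since $\Phi$ is convex and finite, it is continuous, and the maximizers are locally bounded. ∎

The tail condition lets us compute the left side of (4) near each coordinate vector $e_i$.

**Lemma 3.** *Assume (2), and let $V_j=h_j(Z_j)$. Then $\Phi$ exists and is finite everywhere. If column $i$ of $A$ has no zero entry and $S:=\operatorname{diag}(\operatorname{sign}A_{ji})_j$, then $\Phi(s)=\frac12s'SASs$ in a neighborhood of $e_i$.*

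*Proof.* Each $V_j-|Y_j|$ is bounded, so Laplace's method gives
$$\Phi(s)=\max_y\Big\{\sum_js_j|y_j|-\tfrac12y'A^{-1}y\Big\}.$$
At $s=e_i$ the only maximizers are $\pm Ae_i$. For nearby $s$, all maximizers are close to these two points, and by symmetry one is close to $Ae_i$. Near $Ae_i$ the objective equals $s'Sy-\frac12y'A^{-1}y$. A local maximum of this concave function is global and has value $\frac12s'SASs$. ∎

## 3 Constraints on the Rival Latent Matrix, $\Sigma$

We now differentiate (4) in three steps. Lemma 4 gives a Lipschitz bound on gradients at maximizers. Lemma 5 uses it to find a point on a coordinate axis where first-order expansions hold. Lemma 6 moves off that axis to compare two columns of $A$ with the same columns of $\Sigma$.

In these three lemmas, $V$ is as in Lemma 2 and we assume that
$$\Phi(s)=\tfrac12s'As\quad\text{on a neighborhood of a closed ball }U\text{ centered at }e_1.\tag{5}$$
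A *contact point over $s$* is a pair $(s,p)$ such that $s\in U$ and $w:=Cp$ attains the maximum in (4). There is one over every $s\in U$, and the set of all contact points is compact.

The next lemma uses a familiar fact about convex functions touched from above by paraboloids (see Caffarelli and Cabré, 1995).

**Lemma 4.** *There are $M,r>0$ such that the following hold for every contact point and every $j$, with $a:=(s_j,w_j)$.*

*(a) $L_j$ is differentiable at $a$, with $\nabla L_j(a)=((As)_j,\,p_j)$.*

*(b) $0\le F_j(a+b)-F_j(a)-\nabla F_j(a)'b\le M\|b\|^2$ whenever $\|b\|\le r$.*

*(c) If $|s_j|\le r$, then $\delta p_j^2\le2Ms_j^2$. In particular, $s_j=0$ implies $p_j=0$.*

*Moreover, $\nabla L_j$ is Lipschitz on the set of all such points $a$.*

*Proof.* The inequality $J\le\Phi$ is an equality at a contact point. Varying only $(s_j,w_j)$ and using (5), we get
$$L_j(a+b)\le L_j(a)+(As)_jb_1+p_jb_2+M\|b\|^2\qquad(\|b\|\le r).\tag{6}$$
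The convex function $F_j$ has a subgradient at $a$, which must agree with the slope of its quadratic upper bound. This proves (a) and, after enlarging $M$, (b).

For (c), recall that $L_j(0,\cdot)=0$. Inequality (6) with $b=(-s_j,0)$ gives $0\le L_j(a)-s_j(As)_j+Ms_j^2$. The subgradient inequality for $F_j$ with $b=(-s_j,\delta p_j)$ gives $0\ge L_j(a)-s_j(As)_j+\delta p_j^2/2$. Subtracting proves (c).

Let $a,\tilde a$ be two such points at distance $\eta\le r/2$, and let $v$ be a unit vector. By (b) and convexity,
$$\begin{aligned}F_j(\tilde a)+\eta\nabla F_j(\tilde a)'v&\le F_j(\tilde a+\eta v)\\&\le F_j(a)+\nabla F_j(a)'(\tilde a-a+\eta v)+4M\eta^2\\&\le F_j(\tilde a)+\eta\nabla F_j(a)'v+4M\eta^2.\end{aligned}$$
Hence $\|\nabla F_j(\tilde a)-\nabla F_j(a)\|\le4M\eta$. For points farther apart, it suffices that the gradients are bounded. ∎

**Lemma 5.** *Suppose that $A_{l1}\ne0$ for some $l\ne1$. Then $\Sigma_{l1}\neq0$ for every such $l$. Moreover, there is an interior point $t_0e_1$ of $U$ with only finitely many contact points $(t_0e_1,x_ne_1)$, $n=1,\dots,N$, over it, and there are numbers $\alpha_n\ne0$ with the following property.*

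*Let contact points $(s,p)$ converge to $(t_0e_1,x_ne_1)$, and let $\Delta s,\Delta p,\Delta w$ denote differences from the limit. For every $j\ne1$ with $\Sigma_{j1}\ne0$,*
$$(A\Delta s)_j=\frac{A_{j1}}{\alpha_n\Sigma_{j1}}\,\Delta w_j+o(|\Delta w_j|)+O(|s_j|).\tag{7}$$

*Proof.* By Lemma 4(c), each contact point over $te_1$ has the form $(te_1,xe_1)$, so that $w_j=x\Sigma_{j1}$ for $j\ne1$. Let $\mathcal E$ be the compact set of all $x$ that occur in this way. For two such contact points, the Lipschitz bound on $\nabla L_l$ gives
$$|A_{l1}|\,|t-\tilde t|\le\text{const}\cdot|\Sigma_{l1}|\,|x-\tilde x|.$$
Therefore $\Sigma_{l1}\ne0$, and $t=\tau(x)$ for a Lipschitz function $\tau$ that maps $\mathcal E$ onto the interval $\{t:te_1\in U\}$. Extend $\tau$ to a Lipschitz function on $\mathbb R$.

Call $x\in\mathcal E$ *good* if it is a Lebesgue density point of $\mathcal E$ at which $\tau$ has a nonzero derivative. The other points of $\mathcal E$ lie in the union of a null set and the set where the derivative vanishes. A Lipschitz function maps both sets to null sets. We can thus choose an interior $t_0$ all of whose preimages in $\mathcal E$ are good. These preimages form a compact set of isolated points, so there are finitely many, $x_1,\dots,x_N$. Let $1/\alpha_n$ be the derivative of $\tau$ at $x_n$.

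Since $x_n$ is a density point, we can choose $x\in\mathcal E$ with $|x\Sigma_{j1}-w_j|=o(|\Delta w_j|)$. Compare $(s,p)$ with the contact point $(\tau(x)e_1,xe_1)$. The Lipschitz bound on $\nabla L_j$ gives
$$(As)_j=\tau(x)A_{j1}+o(|\Delta w_j|)+O(|s_j|).$$
Substituting $\tau(x)=t_0+\Delta w_j/(\alpha_n\Sigma_{j1})+o(|\Delta w_j|)$ proves (7). ∎

**Lemma 6.** *Suppose that the first column of $A$ has no zero entry, and fix $k\ne1$. There are numbers $\beta,\gamma$ such that*
$$\frac{A_{jk}}{A_{j1}}=\beta+\gamma\,\frac{\Sigma_{jk}}{\Sigma_{j1}}\qquad\text{for all }j\notin\{1,k\}.\tag{8}$$
*If the ratios $\Sigma_{jk}/\Sigma_{j1}$ in (8) are not all equal, then*
$$0<\gamma\,\frac{A_{1k}}{\Sigma_{1k}}\le1-\beta A_{1k}.\tag{9}$$

*Proof.* Let $q$ be a vector supported on $\{1,k\}$, and choose contact points over $s=t_0e_1+\epsilon q$. By compactness, every sequence $\epsilon\downarrow0$ has a subsequence along which they converge to $(t_0e_1,x_ne_1)$ for some $n$. By Lemma 4(c), $\Delta p$ is supported on $\{1,k\}$. For $j\notin\{1,k\}$ we have $s_j=0$ and $\Delta w_j=\Sigma_{j1}\Delta p_1+\Sigma_{jk}\Delta p_k$. So (7) gives
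$$\frac{\Delta p_1}{\epsilon}+\frac{\Sigma_{jk}}{\Sigma_{j1}}\frac{\Delta p_k}{\epsilon}\longrightarrow\alpha_n\Big(q_1+\frac{A_{jk}}{A_{j1}}q_k\Big).$$
As a vector indexed by $j$, the left side lies in the span of $(1)_j$ and $(\Sigma_{jk}/\Sigma_{j1})_j$. This span is closed, so the choice $q=e_k$ proves (8).

Assume from now on that these two vectors are linearly independent. Then the same limit, together with (8), gives
$$\epsilon^{-1}(\Delta p_1,\Delta p_k)\longrightarrow\alpha_n\,(q_1+\beta q_k,\ \gamma q_k).\tag{10}$$
We magnify $F_k$ around each of the points $a_n:=(0,x_n\Sigma_{k1})$, setting
$$\Psi_{n,\epsilon}(b):=\epsilon^{-2}\big[F_k(a_n+\epsilon b)-F_k(a_n)-\epsilon\nabla F_k(a_n)'b\big].$$
These functions are convex. By Lemma 4(b), they lie between $0$ and $M\|b\|^2$ when $\|b\|\le r/\epsilon$. Fix one sequence $\epsilon\downarrow0$ along which, for every $n$, they converge locally uniformly to a convex function $\Psi_n$.

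For each $q$, relation (10) holds for some $n$ along a further subsequence. Since $C_{kk}=1-\delta$, the points $(q_k,\Delta w_k/\epsilon)$ then converge to
$$b_n(q):=(u,y):=\Big(q_k,\ \alpha_n\big[\Sigma_{1k}(q_1+\beta q_k)+(1-\delta)\gamma q_k\big]\Big).$$
By Lemma 4(a), the gradients of $\Psi_{n,\epsilon}$ at these points converge to
$$\big(A_{1k}q_1+q_k,\ \ \alpha_n\gamma q_k+y/\delta\big).$$
This limit is a subgradient of $\Psi_n$ at $b_n(q)$. The linear map $q\mapsto b_n(q)$ is invertible because $\alpha_n\Sigma_{1k}\ne0$. Eliminating $q$ and writing $\theta:=A_{1k}/\Sigma_{1k}$, we find that the subgradient equals $H_nb_n(q)$, where
$$H_n=\begin{pmatrix}1-\beta A_{1k}-(1-\delta)\gamma\theta&\theta/\alpha_n\\ \alpha_n\gamma&1/\delta\end{pmatrix}.$$

Thus the $N$ closed sets $\{q:H_nb_n(q)\in\partial\Psi_n(b_n(q))\}$ cover the plane, and one of them has an interior point. For that $n$, the gradient of $\Psi_n$ equals $H_nb$ for almost every $b$ in some open disc. So $H_n$ is the distributional Hessian of a convex function there, and it must be symmetric and positive semidefinite. Symmetry gives $\gamma\theta=\theta^2/\alpha_n^2>0$. The determinant gives $0\le\delta\det H_n=1-\beta A_{1k}-\gamma\theta$. ∎

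These relations between pairs of columns combine to determine the whole matrix.

**Theorem 7.** *Assume (2) and (3). If $\Sigma$ is compatible with $\pi$, then $A$ is an attenuation of $\Sigma$.*

*Proof.* By Lemma 1, $(h_j(Z_j))_j$ has the law of a randomized transformation of $X$. By Lemma 3, we may apply Lemmas 5 and 6 with any index $i$ in place of $1$, and with $SAS$ in place of $A$. Returning from $SAS$ to $A$ multiplies $\beta$, $\gamma$ and $A_{ik}$ by one common sign, which preserves (8) and (9). So $\Sigma$ has no zero entry, and the conclusions of Lemma 6 hold for $A$ and every ordered pair $(i,k)$. Set $\theta_{jk}:=A_{jk}/\Sigma_{jk}$.

*Step 1: one pair.* Fix $(i,k)$. For $j\notin\{i,k\}$, write $a_j:=A_{jk}/A_{ji}$ and $\sigma_j:=\Sigma_{jk}/\Sigma_{ji}$, so that $a_j/\sigma_j=\theta_{jk}/\theta_{ji}$. We record three facts.

(i) *$a_j=a_l$ if and only if $\sigma_j=\sigma_l$.* If the $\sigma_j$ are all equal, so are the $a_j$, by (8). Otherwise $\gamma\ne0$, by (9).

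(ii) *If the $a_j$ take at least three values, then $a_j/\sigma_j$ is constant.* Equation (8) for the pair $(k,i)$ reads $1/a_j=\tilde\beta+\tilde\gamma/\sigma_j$, with $\tilde\gamma\ne0$. Hence $(\beta+\gamma\sigma)(\tilde\beta\sigma+\tilde\gamma)=\sigma$ at three values of $\sigma$, and so identically. The constant term forces $\beta=0$.

(iii) *Suppose that $a_j/\sigma_j\ne a_m/\sigma_m$. Then for each $l$, we have $a_l=a_m$ if $a_l/\sigma_l=a_m/\sigma_m$, and $a_l=a_j$ otherwise.* By (i), the value of $a_l$ determines $a_l/\sigma_l$. In particular $a_j\ne a_m$, and by (ii) no third value occurs.

*Step 2: factorization.* Relabel so that $v_j:=A_{j2}/A_{j1}$, $j\ge3$, takes at least three values. By (ii), there is $c\neq0$ with $\theta_{j2}=c\,\theta_{j1}$ for all $j\ge3$. We claim that
$$\theta_{jk}\theta_{12}=c\,\theta_{j1}\theta_{k1}\qquad\text{for all distinct }j,k\ge3.\tag{11}$$
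For the pair $(1,k)$, this says that $a_j/\sigma_j=a_2/\sigma_2$. For the pair $(2,k)$, it says that $a_j/\sigma_j=a_1/\sigma_1$.

Suppose that (11) fails for $j,k$. Choose $l\ge3$ with $v_l\notin\{v_j,v_k\}$, and apply (iii) to both pairs. If (11) holds for $l,k$, we obtain
$$\frac{A_{lk}}{A_{l1}}=\frac{A_{2k}}{A_{12}}\qquad\text{and}\qquad\frac{A_{lk}}{A_{l2}}=\frac{A_{1k}}{A_{12}}.\tag{12}$$
Dividing gives $v_l=v_k$. If (11) fails for $l,k$, we obtain $A_{lk}/A_{l1}=A_{jk}/A_{j1}$ and $A_{lk}/A_{l2}=A_{jk}/A_{j2}$, so $v_l=v_j$. Both cases contradict the choice of $l$, which proves (11).

Set $\kappa:=\theta_{12}/c$, $b_1:=\kappa$, and $b_j:=\theta_{j1}$ for $j\ge2$. The relations above say that $\theta_{jk}=b_jb_k/\kappa$ for all $j\ne k$.

*Step 3: sign and size.* For each $k$ there is an $i$ such that the ratios $a_j$ of the pair $(i,k)$ are not all equal. For $k\in\{1,2\}$, take the other of these two indices. For $k\ge3$, one of $i=1,2$ works, since otherwise (12) would give $v_l=v_k$ for all $l\ge3$.

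For this pair, $a_j=(b_k/b_i)\sigma_j$ and the $\sigma_j$ are not all equal. Hence $\beta=0$ and $\gamma=b_k/b_i$, and (9) becomes $0<b_k^2/\kappa\le1$. So $\kappa>0$, and $\lambda_k:=b_k/\sqrt\kappa$ satisfies (1). ∎

For nonparanormal data, the same lemmas determine the latent *marginal* independences in every dimension, without the ratio condition. Call an index *isolated* if its row of $A$ vanishes off the diagonal.

**Theorem 8.** *Let every $g_j$ be injective, and let $\Sigma$ be compatible with $\pi$. If neither of the distinct indices $i,j$ is isolated, then $\Sigma_{ij}=0$ if and only if $A_{ij}=0$.*

*Proof.* Take $i=1$. An injective Borel function has a Borel left inverse, so Lemma 1 lets us take $V\sim\mathcal N(0,A)$. Then (5) holds, and Lemma 5 shows that $A_{j1}\ne0$ implies $\Sigma_{j1}\ne0$.

Suppose that $A_{j1}=0\ne\Sigma_{j1}$. Choose $l\ne1$ with $A_{l1}\ne0$, and $k\ne j$ with $A_{jk}\ne0$; note that $k\ne1$. Take a convergent sequence of contact points over $t_0e_1+\epsilon e_k$, with $\epsilon\downarrow0$. By Lemma 4(c), $\Delta p$ is supported on $\{1,k\}$ and $\Delta p_k=O(\epsilon)$.

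Equation (7) at index $l$ gives $\Delta w_l=O(\epsilon)$. Since $\Delta w_l=\Sigma_{l1}\Delta p_1+C_{lk}\Delta p_k$, we get $\Delta p_1=O(\epsilon)$, and hence $\Delta w_j=O(\epsilon)$. Now (7) at index $j$ reads $\epsilon A_{jk}=o(\epsilon)$, a contradiction. ∎

**Remark 9.** Isolated indices must be excluded from Theorem 8, because $\lambda_i=0$ in (1) removes all dependence on variable $i$. The theorem says that if the output is to be nonparanormal, a correlation cannot be removed without isolating one of its two variables.

## 4 Ruling Out a Latent Structure: A Test

Let $\mathcal S$ be a compact set of latent matrices, such as a single matrix, or all matrices with graph contained in a given graph and eigenvalues at least $0.01$. The null hypothesis is $\mathcal P(\mathcal S):=\bigcup_{\Sigma\in\mathcal S}\mathcal P(\Sigma)$. A test is a measurable $[0,1]$-valued function $\phi$ of $n$ independent observations. Its *size* is $\sup_{P\in\mathcal P(\mathcal S)}E_P\phi$, and its *power* is $E_\pi\phi$.

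The proof below adds two standard devices to Theorem 7. One is Le Cam's method of averaging over the null. The other is the link between weak neighborhoods and consistent tests (see Dembo and Peres, 1994).

**Theorem 10.** *Assume (2) and (3). The following are equivalent.*

*(a) $A$ is an attenuation of some $\Sigma\in\mathcal S$.*

*(b) For every $n$, no test has power greater than its size.*

*(c) Some $\Sigma\in\mathcal S$ is compatible with $\pi$.*

*If these fail, there are $c>0$ and tests with size $O(e^{-cn})$ and power $1-O(e^{-cn})$. If they hold and the $g_j$ are polynomials, then (b) remains true when the null is restricted to entire functions that satisfy the derivative bound of Shah et al. for some constants.*

*Proof.* Assume (a). Draw independent standard normal coefficients $\zeta_{jl},\tilde\zeta_{jl}$, and define the random functions
$$\xi_j(x):=\frac1{\sqrt m}\sum_{l=1}^m\big(\zeta_{jl}\cos lx+\tilde\zeta_{jl}\sin lx\big),\qquad f_j(x):=g_j\Big(\lambda_jx+\sqrt{1-\lambda_j^2}\,\xi_j(x)\Big).$$
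The covariance of $\xi_j(x)$ and $\xi_j(y)$ is $m^{-1}\sum_l\cos l(x-y)$. It equals $1$ when $x=y$, and it tends to $0$ as $m\to\infty$ when $x-y\notin2\pi\mathbb Z$.

Let $X^{(1)},\dots,X^{(n)}$ be a sample from $\mathcal N(0,\Sigma)$, independent of the coefficients. Given almost any value of the sample, the $nd$ variables $\xi_j(X^{(t)}_j)$ are centered Gaussian with covariance tending to the identity. Their conditional law thus tends in total variation to that of independent standard normals. By dominated convergence and (1), the average over $f$ of the law of the transformed sample tends to $\pi^{\otimes n}$ in total variation. So $E_\pi\phi$ is a limit of averages of $E_P\phi$ with $P\in\mathcal P(\Sigma)$, which proves (b).

If $g_j$ is a polynomial, then $f_j$ is a finite linear combination of terms $x^ke^{\mathrm ilx}$. Its derivatives at zero grow at most geometrically, which proves the last assertion.

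Now suppose that (c) fails. Then $\pi$ lies outside the weak closure of $\mathcal P(\mathcal S)$. Indeed, if $P_m\in\mathcal P(\Sigma_m)$ converged to $\pi$, we could assume that $\Sigma_m\to\Sigma\in\mathcal S$. The Gaussian laws would converge in total variation, and the same functions would make $\Sigma$ compatible.

Hence there are continuous $u_1,\dots,u_k:\mathbb R^d\to[0,1]$ and $\eta>0$ such that $\max_l|E_Pu_l-E_\pi u_l|\ge2\eta$ for all $P\in\mathcal P(\mathcal S)$. Reject the null when the sample mean of every $u_l$ is within $\eta$ of $E_\pi u_l$. By Hoeffding's inequality, both error probabilities are at most $2ke^{-2n\eta^2}$. In particular (b) fails, so (b) implies (c).

Finally, (c) implies (a) by Theorem 7. ∎

Only the last implication uses (2) and (3). An attenuation gives a compatible matrix for every $A$ and $g$.

## 5 Examples

### 5.1 Trees and Graphs with Nonnegative Weights

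Let $G$ be the graph of $A$. For a set $T$ of nodes, let $G^T$ join $i$ and $j$ whenever $G$ has a path between them whose interior nodes all lie in $T$. Thus $G^\emptyset=G$, and every $G^T$ contains $G$.

**Corollary 11.** *Assume (2) and (3), and suppose that $\Gamma:=A^{-1}$ has nonnegative entries after changing the signs of some variables. (This is automatic when $G$ is a tree.) Then the graphs of the matrices compatible with $\pi$ are exactly the graphs $G^T$, $T\subseteq\{1,\dots,d\}$.*

*Proof.* By Theorem 10, the compatible matrices are, up to nonzero diagonal scaling, the positive definite matrices $A-D$ with $D\geq0$ diagonal; here $D_{jj}=1-\lambda_j^2$. Scaling does not change a graph, so we may assume that $\Gamma$ is nonnegative. The eigenvalues of $\Gamma^{1/2}D\Gamma^{1/2}$ lie in $[0,1)$, so the Neumann series
$$(A-D)^{-1}=\Gamma+\Gamma D\Gamma+\Gamma D\Gamma D\Gamma+\cdots$$
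converges. All its terms are nonnegative. An off-diagonal entry of the sum is therefore positive exactly when it is an edge of $G^T$, with $T=\{j:D_{jj}>0\}$. Every $T$ occurs for small enough $D$. ∎

In this setting, any hypothesis that omits a true edge is incompatible with the data, whatever functions it uses. Extra edges can be added only by joining nodes through a set $T$.

### 5.2 Circular Graph Example

We return to Section 1.1. With $i=1$ and $k=5$, the ratios in (3) at $j=2,3,4$ are $11/5291$, $1$ and $5291/11$. So Theorem 10 and Corollary 11 apply.

The matrix $A$ is the attenuation of $\Sigma^{(1)}$ with every $\lambda_j=1/2$. This rival has $\|B\|\approx0.43$, and the functions that imitate the data satisfy the derivative bound. Thus the circle cannot be distinguished from a complete graph even within the hypotheses of Shah et al. This is consistent with their estimates, since the added edges are of second order in $\|B\|$.

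Attenuation preserves the ratio $A_{12}A_{34}/(A_{13}A_{24})$. This ratio is $(5291/241)^2\approx482$ for $A$ and $(485/49)^2\approx98$ for $\Sigma^{(2)}$, so the second rival is ruled out.

The inequalities cited in the introduction cannot detect this. The entrywise quotient $\theta_{jk}=A_{jk}/\Sigma^{(2)}_{jk}$ is circulant with first row approximately
$$(1,\ 0.451,\ 0.203,\ 0.091,\ 0.041,\ 0.091,\ 0.203,\ 0.451).$$
Its smallest eigenvalue is about $0.36$, so it is the Gram matrix of unit vectors $v_1,\dots,v_8\in\mathbb R^8$. Given eight independent copies $X^{(t)}\sim\mathcal N(0,\Sigma^{(2)})$, the variables $\sum_tv_{jt}X_j^{(t)}$ have exactly the law $\mathcal N(0,A)$. Hence $\Sigma^{(2)}$ satisfies every necessary condition that remains valid for several copies of the source, including those from maximal correlation and hypercontractivity. The pair $A,\Sigma^{(2)}$ also satisfies the bounds of Guo and Zhang, because entrywise multiplication by a correlation matrix cannot enlarge the range of the eigenvalues.

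## 6 Practical Considerations

### 6.1 Matrices Meeting the Ratio Condition

Condition (3) places no bound on the edge weights, and it does not become rarer as the dimension grows.

**Proposition 12.** *Let $G$ be connected and contain a path with five nodes, not necessarily induced. Then (3) holds for almost every precision matrix with graph $G$. If $G$ is a tree, it holds for all of them.*

*Proof.* On a tree, each correlation is the product of the nonzero edge correlations along a path, so none vanishes. Let $i,j_1,j_2,j_3,k$ be a path. For $j\in\{j_1,j_2,j_3\}$ we have $A_{jk}/A_{ji}=A_{ik}/A_{ji}^2$. These three numbers differ because $|A_{ji}|$ strictly decreases along the path.

In general, (3) holds if the covariance matrix has no zero entry and its submatrix with rows $j_1,j_2,j_3$ and columns $i,k$ has no zero $2\times2$ minor. Each of these quantities is a rational function of the free precision entries. None is identically zero, as we see by extending the path to a spanning tree and setting the other edge weights to zero. Their zero sets are therefore null. ∎

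### 6.2 Transformations Meeting the Tail Condition

If $g$ is injective, take $h$ to be the absolute value of a Borel left inverse. If $g$ is a polynomial with leading term $cy^m$, $m\ge1$, take $h(z)=|z/c|^{1/m}$. This covers the transformations $x^2$, $x^3$, $x^7$ and $x^3-x^2$, and the power and CDF transformations, in the experiments of Shah et al. Different variables may use different ones. Smoothness and piecewise monotonicity are not needed: any $g(y)=y+b(y)$ with $b$ bounded and Borel qualifies.

Periodic and finitely valued functions fail (2). They are allowed in the rival model but not in the true one.

## 7 Discussion

We have determined the latent matrices that can explain GNPN data when the transformations are unrestricted. Under the tail and ratio conditions, the freedom of $d$ arbitrary functions reduces to $d$ attenuation factors. The product form that Shah et al. obtain to first order thus reappears as an exact relation between the true latent matrix and every compatible rival, at any strength of dependence.

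Several questions remain open. We do not know whether Theorem 7 holds without the ratio condition, which leaves out dimensions three and four, as well as star graphs. The proof depends on the tails of the data, so it says nothing about data generated by $\sin$ or $\cos$, and it gives no numerical value for the exponent in Theorem 10. Finally, our imitation of measurement error is a limit of transformations. We have not determined when a proper attenuation is attained exactly by a single one.
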